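# Diverse Committees from Approval Ballots with Persistent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how diverse a committee can be when each voter answers at most $t$ questions and mistakes cannot be corrected by asking again. Diversity is measured by the Chamberlin–Courant, or Maximum Coverage, score. For $n$ voters, committee size $k$ and a known error rate $p\le 1/4$, the optimal approximation ratio is
$$\Theta\left(\min\left\{1,\ \frac{t^2}{k},\ \frac{t\log n}{k},\ \frac{\sqrt t\,\log^{3/2}n}{k\sqrt p},\ \frac{\log n}{(pk)^{1/3}}\right\}\right),$$
once $n$ exceeds a fixed polynomial in the other parameters. A polynomial-time algorithm attains this ratio under any matroid constraint, and no adaptive routing of questions does better. For constant $p>0$, a constant ratio therefore needs $\exp(\Omega(k^{1/3}))$ voters, even with complete ballots. If error rates differ between voters and are unknown, the optimal ratio for complete ballots falls to $\Theta(\sqrt{\log k/k})$, however large the electorate is. Control questions remove this additional loss. We also obtain tight bounds for justified representation.

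## 1 Introduction

Deliberation platforms such as Polis summarize a discussion by a short list of statements. Such a list is diverse if many participants find a statement on it that they approve. Choosing it is an approval-based committee election with the Chamberlin–Courant objective. The platform has little to work with, since each participant reads few statements and sometimes answers incorrectly.

Lindeboom, Brehm, Grossi and Murukannaiah [1] treat these two obstacles separately. For incomplete ballots, they show each sampled voter the entire tentative committee and assume correct answers. For inaccurate ballots, they ask every voter about every statement several times and assume fresh errors each time. They leave open how to combine the two models, how to handle error rates that vary between voters, and what better routing of questions could achieve.

We address these questions for errors that *persist*. Someone who misreads a statement may well misread it again, and a platform that shows each statement once has no second answer to use. With accurate answers, one approval proves that a voter is represented. With errors, an unrepresented voter reports about $pk$ approvals on the committee, and a single true approval is lost in the fluctuation. We determine how much diversity this costs.

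## 2 Related work and contribution

*Diverse committees and Maximum Coverage.* With perfect information, the greedy ratio $1-1/e$ is optimal in polynomial time unless $\mathsf P=\mathsf{NP}$ [4]. Filmus and Ward [5] attain it over a matroid by optimizing an auxiliary score, an idea we also use. Submodular maximization has been studied with noisy function values [14], values of small sets [15], and values of random sets [16]. In those models the algorithm observes the objective, whereas we observe corrupted ballots.

*Incomplete or inaccurate information.* Halpern et al. [2] introduced query-based proportional committee elections. Their lower bounds hide a good candidate among others with the same low-order statistics. Lindeboom et al. [1] bound the query complexity of diversity for accurate ballots longer than $k$, and for complete ballots with repeatable questions. Kehne [3] determines how many complete, accurate ballots must be sampled to approximate coverage additively. Caragiannis et al. [17] study the recovery of a single ground-truth committee from noisy votes.

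*Estimating the score of one committee.* Linial and Nisan [7] used Chebyshev polynomials to show that intersections of about $\sqrt k$ sets are needed, and suffice, to approximate a union of $k$ sets. Estimating one committee's score from noisy ballots is the *population recovery* problem. For constant $p$ and additive error $\delta$, it takes $\exp(\Theta(k^{1/3}\log^{2/3}(1/\delta)))$ samples in the main range of parameters, as shown by Polyanskiy, Suresh and Wu [8] and by De, O'Donnell and Servedio [9].

These are the closest earlier results. They allow the greedy algorithm to run on a superpolynomial electorate. They do not show that *selecting* a good committee is hard, nor do they determine what smaller electorates can achieve.

*Our contribution.* *First*, we determine the optimal ratio for a known error rate, up to a universal constant, jointly in $n,k,t$ and $p$ (Theorem 1). We also locate the threshold for recovering $1-1/e$ (Theorem 2). *Second*, we determine the optimal approximation of justified representation (Theorem 3). *Third*, we determine the optimal ratio for complete ballots with unknown, voter-specific rates (Theorem 4). For constant $p$ we approach it in polynomial time (Theorem 5), and we show that control questions restore the known-rate guarantee (Proposition 6).

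**Table 1.** Optimal factors for constant $p>0$, up to constants and capped at 1, with $L=\log n$.

| Objective | Error rates | Ballot length | Factor |
|---|---|---|---|
| Diversity | known | $t\le L$ | $t^2/k$ |
| Diversity | known | $L\le t\le k^{4/3}/L$ | $\sqrt t\,L^{3/2}/k$ |
| Diversity | known | $t\ge\max\{L,k^{4/3}/L\}$ | $L/k^{1/3}$ |
| Diversity | unknown | complete | $\sqrt{\log k/k}$ |
| Justified representation | known | complete | $L^{3/2}/\sqrt k$ |

We borrow Chebyshev estimators and moment matching from [7, 10], and complex-analytic bounds for noise from [8, 9]. For unknown rates we adapt the contamination argument of robust statistics [11] and the use of quadratic statistics in robust sparse estimation [12]. All proofs are in the appendices.

## 3 Preliminaries

There are $n$ voters and a set $C$ of $m$ candidates. We write $a_{ic}=1$ if voter $i$ approves $c$, and $a_{ic}=0$ otherwise. For $S\subseteq C$, let $x_i(S)=\sum_{c\in S}a_{ic}$. The set $S$ *covers* $i$ if $x_i(S)\ge1$. The *Chamberlin–Courant score* $\mathrm{CC}(S)$ is the fraction of voters covered.

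A committee is a set of at most $k$ candidates. When a matroid of rank $k$ is specified, it must also be independent. The largest score of a committee is $\mathrm{OPT}$.

Voter $i$ reports $y_{ic}=a_{ic}\oplus X_{ic}$, where the errors $X_{ic}\sim\mathrm{Bernoulli}(p_i)$ are independent and drawn once. The rate is *known* if every $p_i$ equals a given $p$. The rates are *unknown* if the algorithm is only told that every $p_i\in[0,p]$. An algorithm may read reports in any adaptive order and may return to earlier voters, but it reads at most $t$ reports per voter.

An algorithm is *$r$-approximate* if $\mathbb E[\mathrm{CC}(W)]\ge r\cdot\mathrm{OPT}$ for its output $W$ on every instance with $\mathrm{OPT}\ge\tau$. Some such promise is needed, since a lone approval cannot be found among the errors.

Throughout, $k\ge4$, $m\ge k^2$, $1\le t\le m$, $0\le p\le1/4$ and $0<\tau\le1/4$. Logarithms are natural and asymptotic notation hides universal constants. For a sufficiently large universal constant $K$, put
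$$L=\log n,\qquad n_0=K\lceil m/t\rceil k^6\tau^{-2}\log m .$$

## 4 Known error rate

### 4.1 The optimal ratio

Reading division by zero as $+\infty$, define
$$\psi(T)=\frac1k\min\left\{T^2,\ TL,\ L^{3/2}\sqrt{T/p}\right\},\qquad \rho=\min\left\{1,\ \psi(t),\ \frac{L}{(pk)^{1/3}}\right\}.$$

*The shortlist algorithm.* The standard greedy algorithm gives weight 1 to uncovered voters and weight 0 to all others. We give a voter with $x$ representatives a weight $g(x)\in[0,1]$, where $g(0)=1$ and $g$ decays as quickly as the data allow. The resulting gain is
$$\Delta(S,c)=\frac1n\sum_i a_{ic}\,g(x_i(S)).$$
Appendix A constructs $g$ and an estimate $\hat\Delta$. The algorithm builds a shortlist of $B$ committees and then thins it at random.

> **Algorithm 1: SHORTLIST**
>
> 1. Let $S$ be an empty list.
> 2. For $b=1,\dots,B$, start with $I_b=\emptyset$. While some $c\notin S$ makes $I_b\cup\{c\}$ a committee, add such a candidate with largest $\hat\Delta(S,c)$ to both $I_b$ and $S$.
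> 3. Return the result of swap rounding [6] applied to the uniform mixture of $I_1,\dots,I_B$.

**Theorem 1.** *Let the error rate be known.*

*(a) If $n\ge n_0^2$, Algorithm 1 with $B=\lceil1/\rho\rceil$ runs in polynomial time and is $\Omega(\rho)$-approximate under any matroid constraint.*

*(b) If $n\ge k^3$, every algorithm has ratio $O(\rho)$, even with unlimited computation and no matroid constraint.*

Part (b) covers all routing strategies, so routing can improve on Algorithm 1 by at most a constant factor in this range. Ballots longer than the committee do help: for constant $p>0$, the ratio keeps improving until $t$ is about $k^{4/3}/\log n$, unless it is already constant. The extra questions identify voters who approve so much of the shortlist that they will remain covered after thinning.

### 4.2 Constant ratios and justified representation

We now drop matroid constraints and put $\psi_*=\psi(\min\{t,k\})$.

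**Theorem 2.** *For every $\epsilon>0$ there is $K_\epsilon$ such that Algorithm 1 with $B=1$ is $(1-1/e-\epsilon)$-approximate whenever $n\ge(K_\epsilon n_0)^2$ and $\psi_*\ge K_\epsilon$. Conversely, for $n\ge k^3$, an $r$-approximate algorithm exists only if $\psi_*=\Omega(r^{3/2})$.*

For large $k$, every fixed ratio below $1-1/e$ thus has the same threshold, up to constants. With $T=\min\{t,k\}$, it is
$$T\gtrsim\sqrt k\qquad\text{and}\qquad \log n\gtrsim k/T+(pk^2/T)^{1/3}.$$
The experiments in [1] use $k=8$, $t=20$ and $p=0.1$, so $pk<1$. Theorem 2 is consistent with the good performance seen there, and shows that it cannot extend to large committees in the worst case.

For $\alpha\in(0,1]$, a committee satisfies *$\alpha$-justified representation* ($\alpha$-JR) if no candidate is approved by $n/(\alpha k)$ or more uncovered voters.

**Theorem 3.** *Let the rate be known and $n\ge n_0^2$. The best $\alpha$ for which $\alpha$-JR can be guaranteed on every profile with probability $3/4$ is $\Theta(\min\{1,\psi_*\})$. Algorithm 1 with $B=1$ attains this order.*

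With complete ballots this factor is $\rho^{3/2}$. Justified representation is therefore polynomially more sensitive to errors than diversity.

## 5 Unknown error rates

Algorithm 1 uses $p$ to correct the bias of each answer. Without the rates, we can still compare a voter's answers on disjoint *blocks* of $k$ candidates. A voter who approves nothing favors no block, whatever her error rate is.

> **Algorithm 2: PLURALITY-SLATE** (for large $pk$)
>
> 1. Flip every report once more, independently with probability $p$.
> 2. Put $B=\lfloor(pk)^{1/4}\rfloor$ and fix disjoint reference blocks $R_1,\dots,R_B$.
> 3. A *slate* consists of further blocks $W_1,\dots,W_B$, with all $2B$ blocks disjoint. Each voter splits one vote equally among those of the $2B$ blocks on which she reports the most approvals. Choose the slate whose blocks receive the largest total vote.
> 4. Return a uniformly random $k$-subset of the union of the $2B$ blocks.

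Define
$$\gamma(p)=\sqrt{\frac{\log(2+pk)}{1+pk}}.$$

**Theorem 4.** *For unknown rates, $t=m$ and $n\ge n_0^2$, the optimal ratio is $\Theta(\gamma(p))$. Moreover, if the rates are only known to lie in $[p_-,p_+]\subseteq[0,1/4]$, every algorithm has ratio $O(\gamma(p_+-p_-))$ for every $n\ge k^3$.*

Thus uncertainty much larger than $1/k$ about individual error rates rules out a constant ratio for any number of voters.

Algorithm 2 uses exhaustive search. For constant $p$ and $\tau$, a linear program comes within a factor $O(\log k)$ of it.

**Theorem 5.** *For unknown rates, $t=m$ and $n\ge n_0^2$, a polynomial-time algorithm is $\Omega\big(1/\sqrt{k\log(k/\tau)}\big)$-approximate.*

A platform can avoid the loss in Theorem 4 by using attention checks. A *control question* is an extra statement that nobody approves and that voter $i$ answers with the same error rate $p_i$, independently of her other answers. It counts toward the ballot length.

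**Proposition 6.** *Let $t\ge2$ and $n\ge n_0^2$. If $t$ control questions are available, the optimal ratio for unknown rates is $\Theta(\rho)$. It is attained in polynomial time under any matroid constraint.*

## 6 Outlook

Persistent errors limit diversity through the size of the committee. More voters help only logarithmically when the rate is known, and eventually not at all when individual rates are unknown.

Three questions remain. *First*, can the logarithmic gap between Theorems 4 and 5 be closed in polynomial time? *Second*, what is the optimal ratio for short ballots with unknown rates and no control questions? *Third*, we have not optimized the constants or the polynomial $n_0$. How far can they be reduced for the electorates of existing platforms?

## A Proof of Theorem 1(a)

We first relate $\rho$ to the shortlist size. We then construct the weights and their estimator, and finally analyze the algorithm. We write $\mathcal T_d$ for the Chebyshev polynomial, so $\mathcal T_d(\cos\varphi)=\cos d\varphi$.

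**Lemma 7.** *Let $B=\lceil1/\rho\rceil$ and $T=\min\{t,Bk\}$. Then $B\le k$ and $\psi(T)\ge\rho$. If $\rho<1$, then also $\psi(T)\le\sqrt2\rho$.*

*Proof.* Every term defining $\rho$ is at least $1/k$, so $B\le k$. If $T=t$, then $\psi(T)\ge\rho$ by definition. Otherwise $T\ge k/\rho$. The first two terms of $\psi(T)$ are then at least 1, and the third is at least $(L^3/(pk\rho))^{1/2}\ge\rho$.

If $\rho<1$, either $\rho=\psi(t)\ge\psi(T)$ or $\rho^3=L^3/(pk)$. In the latter case, $T\le2k/\rho$ gives $\psi(T)\le\sqrt2\rho$. ∎

### The weights

Fix any $B\le k$, and put $s=Bk$ and $T=\min\{t,s\}$. Since $K$ is large, $L\ge40$. For $T\ge4$, set
$$d=\left\lfloor\min\left\{\frac L{40},\frac T4\right\}\right\rfloor,\quad \ell=\left\lfloor\frac T{4d}\right\rfloor,\quad \theta=\min\left\{1,\frac1{\sqrt{p\ell}}\right\},\quad \Lambda=\frac{s}{d^2\ell\theta}.$$
We have $d=\Theta(\min\{L,T\})$ and $\ell=\Theta(T/d)$. Therefore $d^2\ell\theta=\Omega(\min\{dT,d^{3/2}\sqrt{T/p}\})=\Omega(k\psi(T))$, and
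$$\Lambda=O(B/\psi(T)).\tag{1}$$
Define polynomials $F,P$ and, for $0\le x\le s$, the weight $g$ by
$$F(w)=\frac{1-\mathcal T_d(2w-1)}{2d^2(1-w)},\qquad P(w)=wF(w)^2=\sum_{j<2d}P_jw^j,\qquad g(x)=P\big((1-\theta x/s)^\ell\big).$$
Let $G(x)=g(0)+\dots+g(x-1)$, with $G(0)=0$.

**Lemma 8.** *We have $g(0)=1$, $0\le g\le1$, $G(x)\le\min\{x,1+2\Lambda\}$ and $\sum_j|P_j|\le49^d$.*

*Proof.* For $w=\cos^2\varphi$, we have $F(w)=(\sin d\varphi/(d\sin\varphi))^2$. Hence $F(1)=1$, and $0\le F(w)\le\min\{1,1/(d^2(1-w))\}$ on $[0,1]$. This gives the first two claims.

For $x\ge1$, put $u=\ell\theta x/s$ and $w=(1-\theta x/s)^\ell\le e^{-u}$. Then
$$g(x)\le\frac{w}{d^4(1-w)^2}\le\frac1{4d^4\sinh^2(u/2)}\le\frac{\Lambda^2}{x^2}.$$
Thus $\sum_{x\ge1}g(x)\le\int_0^\infty\min\{1,\Lambda^2/x^2\}\,dx=2\Lambda$, which bounds $G$.

By the Chebyshev recurrence, the absolute coefficients of $\mathcal T_d(2w-1)$ sum to at most $7^d$. Division by $1-w$ takes partial sums of coefficients. The absolute coefficients of $F$ therefore sum to at most $d(1+7^d)/(2d^2)\le7^d$, which gives the last claim. ∎

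### The estimator

Fix a voter and omit her index. The variables $\hat a_c=(y_c-p)/(1-2p)$ are independent. They have mean $a_c$ and variance $p(1-p)/(1-2p)^2\le3p$.

Place the list $S$ in the first $|S|$ of $s$ slots, leaving the rest empty. Draw $2d\ell$ slots uniformly with replacement and ask about the candidates in them. This takes at most $\lfloor t/2\rfloor$ questions. Let $N_{jc'}$ count the occurrences of $c'\in S$ among the first $j\ell$ draws. For $c\notin S$, define
$$Z(S,c)=\hat a_c\sum_jP_j\Pi_j,\qquad \Pi_j=\prod_{c'\in S}\Big(1-\big(1-(1-\theta)^{N_{jc'}}\big)\hat a_{c'}\Big),$$
where $0^0=1$. Each report occurs at most once in each product, so no question is repeated.

**Lemma 9.** *We have $\mathbb EZ(S,c)=a_c\,g(x(S))$ and $\mathbb EZ(S,c)^2\le M:=2\sqrt n$.*

*Proof.* Given the draws, $\Pi_j$ has mean $\prod_{c'}(1-\theta)^{N_{jc'}a_{c'}}$. Averaging over the independent draws gives $(1-\theta x(S)/s)^{j\ell}$. This proves the first claim.

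For $\omega=1-(1-\theta)^N\le\min\{1,\theta N\}$, we have $\mathbb E(1-\omega\hat a_{c'})^2\le1+3p\theta^2N^2$. Multinomial counts are negatively associated [13]. In particular, a product of nonnegative increasing functions of distinct counts has mean at most the product of the means. Since $j\ell\le2d\ell\le s$,
$$\sum_{c'}\mathbb EN_{jc'}^2\le j\ell+(j\ell)^2/s\le4d\ell .$$
It follows that $\mathbb E\Pi_j^2\le\exp(12p\theta^2d\ell)\le e^{12d}$. Using $\mathbb E\hat a_c^2\le2$, Minkowski's inequality and Lemma 8, we obtain
$$\mathbb EZ^2\le2\cdot49^{2d}e^{12d}\le2e^{20d}\le2\sqrt n.\qquad∎$$

If $T<4$, take instead $g\equiv1$, $\Lambda=s$ and $Z=\hat a_c$. Equation (1), the bounds on $g$ and $G$, and Lemma 9 still hold.

Split $C$ into at most $2\lceil m/t\rceil$ groups of at most $\lceil t/2\rceil$ candidates. Create a panel for each pair of a group and a list length in $\{0,\dots,s-1\}$. There are $J\le2k^2\lceil m/t\rceil$ panels. In advance, assign each voter independently to a uniform panel and draw her slots.

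When the list reaches her panel's length, the voter answers about her group and her slots. This is at most $t$ questions. For a target accuracy $\eta$, clip each $Z_i(S,c)$ to $[-2M/\eta,2M/\eta]$. Let $\hat\Delta(S,c)$ be $J/n$ times the sum of these values over the relevant panel.

**Lemma 10.** *Let $\epsilon\in(0,1)$ and $\eta=\epsilon\tau/k$. For a universal $K'$, suppose $\sqrt n\ge K'\epsilon^{-3}\lceil m/t\rceil k^6\tau^{-2}\log m$. With probability at least $1-\epsilon$, we have $|\hat\Delta(S,c)-\Delta(S,c)|\le\eta$ for all lists $S$ of length below $s$ and all $c\notin S$.*

*Proof.* Fix $S$ and $c$. By Lemma 9, clipping changes the mean by at most $\eta/2$. The estimate is an average of $n$ independent variables, each bounded by $2JM/\eta$ in absolute value and with second moment at most $JM$. Bernstein's inequality bounds the probability of a further error of $\eta/2$ by
$$2\exp\left(-\frac{n\eta^2}{14JM}\right)\le2m^{-K'k^2/(56\epsilon)}.$$
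A union bound over at most $(m+1)^{k^2}$ pairs $(S,c)$ finishes the proof. ∎

Unless stated otherwise, we use $\epsilon=1/8$. We choose $K$ so that $n\ge n_0^2$ suffices for this value, even if $t\ge2$ is replaced by $\lfloor t/2\rfloor$.

### The approximation ratio

*Proof of Theorem 1(a).* Condition on the event in Lemma 10. The potential $\Phi(S)=\frac1n\sum_iG(x_i(S))$ increases by $\Delta(S,c)\ge0$ when $c$ is added.

Let $S$ be the final list and $O$ an optimal committee. For $o_j\in O\setminus S$, let $\delta_j$ be the fraction of voters who approve $o_j$ and are not covered by $S$. Order these candidates so that $\delta_1\ge\delta_2\ge\cdots$. Then $\sum_j\delta_j\ge\mathrm{OPT}-\mathrm{CC}(S)$.

Suppose a round has selected $j-1$ candidates, where $j\le|O\setminus S|$. By matroid augmentation, one of $o_1,\dots,o_j$ is eligible. Its gain is at least $\delta_j$, because $g(0)=1$ and $g\ge0$. The next selection therefore gains at least $\delta_j-2\eta$. Summing over all selections in all rounds gives
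$$\Phi(S)\ge B\big(\mathrm{OPT}-\mathrm{CC}(S)-2k\eta\big).\tag{2}$$

Put
$$Y=\frac1n\sum_i\min\{1,x_i(S)/B\}.\tag{3}$$
Clearly $\mathrm{CC}(S)\le BY$. Lemma 8 gives $G(x)\le(B+2\Lambda)\min\{1,x/B\}$, so $\Phi(S)\le(B+2\Lambda)Y$. Substituting in (2), and using (1) and Lemma 7,
$$\mathrm{OPT}-\tau/4\le(B+1+2\Lambda/B)\,Y=O(Y/\rho).\tag{4}$$

Given a mixture of independent sets with marginals $z_c$, swap rounding [6] returns in polynomial time an independent set $W$ such that $\mathbb P(W\cap A=\emptyset)\le\prod_{c\in A}(1-z_c)$ for every $A\subseteq C$. Here $z_c=1/B$ on $S$. Voter $i$ is thus covered with probability at least $1-e^{-x_i(S)/B}$, and
$$\mathbb E\,\mathrm{CC}(W)\ge(1-1/e)Y=\Omega(\rho)\,\mathrm{OPT}.$$
The conditioning event has probability at least $7/8$, and every step takes polynomial time. ∎

## B Proof of Theorem 1(b)

We hide a block of candidates that covers most voters. A small group of other voters cancels the statistical trace of this block. The cancellation rests on a classical differentiation formula.

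**Lemma 11.** *For $d\ge1$ and $\zeta>0$ there are nodes $z_0,\dots,z_d\in[0,\zeta]$ and nonzero weights $\lambda_j$ with $\sum_j|\lambda_j|=2d^2/\zeta$, such that $Q'(0)=\sum_j\lambda_jQ(z_j)$ for every polynomial $Q$ of degree at most $d$.*

*Proof.* Take $z_j=\zeta(1-\cos(j\pi/d))/2$ and differentiate the Lagrange interpolation formula at 0. This gives $\lambda_0=-\sum_{j\ge1}1/z_j$ and, for $j\ge1$,
$$\lambda_j=\frac1{z_j}\prod_{i\ne0,j}\frac{z_i}{z_i-z_j}.$$
Hence $\lambda_j$ has sign $(-1)^{j+1}$. The polynomial $Q(z)=-\mathcal T_d(1-2z/\zeta)$ satisfies $Q(z_j)=(-1)^{j+1}$, so $\sum_j|\lambda_j|=Q'(0)=2d^2/\zeta$. ∎

Fix disjoint blocks $C_1,\dots,C_B$, each of size $\kappa$. A *$b$-narrow* voter approves exactly one candidate, chosen uniformly from $C_b$.

**Lemma 12.** *Let $T=\min\{t,B\kappa\}$. There are $h=O(k\psi(T)/\kappa)$ and voter distributions $\mu_0,\dots,\mu_B$ with the following properties.*

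1. *For $b\ge1$, a voter from $\mu_b$ is generated as a $b$-narrow voter with probability $1/(1+h)$.*
2. *For every algorithm, its output laws on $n$ independent voters from $\mu_b$ and from $\mu_0$ have total variation distance at most $1/n$.*

*Proof.* We use Lemma 11 with $d$ and $\zeta\le1$ chosen below, and put $h=\frac2\kappa\sum_j|\lambda_j|=4d^2/(\kappa\zeta)$.

For $u\in\{0,1\}^B$, call the candidates in blocks with $u_b=1$ *active*. A *$(z,u)$-voter* approves each active candidate independently with probability $z$, and approves nothing else.

Under $\mu_b$, a voter is $b$-narrow with probability $1/(1+h)$. Otherwise she is a $(z_j,u)$-voter, where $j$ is drawn proportionally to $|\lambda_j|$. The vector $u$ is uniform subject to $u_b=1$ if $\lambda_j<0$, and $u_b=0$ if $\lambda_j>0$. Under $\mu_0$, narrow voters are replaced by voters who approve nothing, and $u$ is uniform without conditioning.

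Consider a decision tree that reads at most $t$ distinct reports of one voter. Let $f(a)$ be its acceptance probability when candidates are approved independently with probabilities $a_c$. Let $\phi_u(z)$ be its acceptance probability for a $(z,u)$-voter. Since $f$ is multilinear, approving only $c$ gives acceptance probability $f(0)+\partial_cf(0)$. For uniform $u$, the identity $\mathbb E[(2u_b-1)u_{b'}]=\frac12\mathbf 1[b=b']$ yields
$$\sum_{c\in C_b}\partial_cf(0)=2\,\mathbb E_u[(2u_b-1)\phi_u'(0)].$$
The conditioned law of $u$ has density $1-\operatorname{sgn}(\lambda_j)(2u_b-1)$ relative to the uniform law. The acceptance probabilities under $\mu_b$ and $\mu_0$ therefore differ by
$$\frac{2}{\kappa(1+h)}\,\mathbb E_u\Big[(2u_b-1)\Big(\phi_u'(0)-\sum_j\lambda_j\phi_u(z_j)\Big)\Big].\tag{5}$$

Each path in the tree queries at most $T$ active candidates, so $\deg\phi_u\le T$. If $T\le\lceil2L\rceil$, take $d=T$ and $\zeta=1$. Then (5) vanishes, and $h=4T^2/\kappa=O(k\psi(T)/\kappa)$.

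Otherwise take
$$d=\lceil2L\rceil,\qquad r=\max\left\{\frac d{2T},\sqrt{\frac{pd}T}\right\},\qquad \zeta=\frac r{e^2}.$$
Then $\zeta\le1$ and, as $d<T$,
$$h=\frac{4e^2}\kappa\min\left\{2dT,\ d^{3/2}\sqrt{T/p}\right\}=O(k\psi(T)/\kappa).$$

We bound $\phi_u(z)$ for complex $|z|=r$. Put $\beta=1-2p$. At an active query, the two branches have weights $p+\beta z$ and $1-p-\beta z$. Their moduli sum to at most $1+2r$. For $p>0$, Cauchy–Schwarz also bounds this sum by
$$\left(\frac{|p+\beta z|^2}{p}+\frac{|1-p-\beta z|^2}{1-p}\right)^{1/2}=\left(1+\frac{\beta^2r^2}{p(1-p)}\right)^{1/2}\le\left(1+\frac{r^2}p\right)^{1/2}.$$
By the choice of $r$, one of the two bounds is at most $e^{d/T}$. At an inactive query the sum is 1. Induction on the tree gives $|\phi_u(z)|\le e^d$.

By Cauchy's estimate, the Taylor remainder of $\phi_u$ after degree $d$ is bounded on $[0,\zeta]$ by
$$e^d\sum_{j>d}e^{-2j}\le e^{-d}\le n^{-2}.$$
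The Taylor polynomial contributes nothing to (5), by Lemma 11, and the remainder has derivative zero at 0. Thus (5) is at most $n^{-2}$ in absolute value.

Finally, change the voters from $\mu_0$ to $\mu_b$ one at a time. Once the algorithm's coins and all other reports are fixed, any event about its output is a decision tree of depth at most $t$ in the remaining voter's reports. Each change costs at most $n^{-2}$, which proves property 2. ∎

**Lemma 13.** *Let $\kappa=k$ and $n\ge k^3$. Suppose each $\mu_b$, for $1\le b\le B$, generates a $b$-narrow voter with probability $1/(1+h)$. Suppose an algorithm's output law under each $\mu_b$ is within total variation distance $1/n$ of one common law. Then its ratio is at most $4(h+1/B+2/k)$.*

*Proof.* We may assume $h\le1$. Draw $b$ uniformly, and then draw $n$ voters from $\mu_b$. Since $\mathbb E\,\mathrm{OPT}\ge1/2$ and $\tau\le1/4$, an $r$-approximate algorithm has
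$$\mathbb E\,\mathrm{CC}(W)\ge r\,\mathbb E\big[\mathrm{OPT}\cdot\mathbf 1[\mathrm{OPT}\ge\tau]\big]\ge r/4.$$

Let $n_c$ count the narrow voters approving $c\in C_b$. The fraction $n_c/n$ has mean at most $1/k$ and variance at most $1/(kn)$. Counting all other voters as covered,
$$\mathbb E\,\mathrm{CC}(W)\le h+\frac{\mathbb E|W\cap C_b|}k+\mathbb E\sum_{c\in C_b}\left(\frac{n_c}n-\frac1k\right)^+\le h+\frac1B+\frac1n+\sqrt{\frac kn}.$$
The last two terms sum to at most $2/k$. ∎

*Proof of Theorem 1(b).* Assume $\rho<1$, and take $\kappa=k$ and $B=\lceil1/\rho\rceil$. The blocks fit because $Bk\le k^2\le m$. Lemmas 7 and 12 give $h=O(\rho)$. Since $1/B\le\rho$ and $1/k\le\rho$, Lemma 13 finishes the proof. ∎

## C Proofs of Theorems 2 and 3 and Proposition 6

*Proof of Theorem 2.* Assume $\epsilon<1/2$ and use $\eta=\epsilon\tau/k$. For large $K_\epsilon$, equation (1) gives $\Lambda\le\epsilon$. Hence $\mathrm{CC}\le\Phi\le(1+2\epsilon)\mathrm{CC}$. On the event in Lemma 10, each step from a list $S$ gains at least
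$$\frac{\mathrm{OPT}-\mathrm{CC}(S)}k-2\eta\ \ge\ \frac{(1-2\epsilon)\mathrm{OPT}-\Phi(S)}k.$$
After $k$ steps, $\Phi\ge(1-1/e)(1-2\epsilon)\mathrm{OPT}$. The ratio is therefore at least $(1-\epsilon)(1-1/e)\frac{1-2\epsilon}{1+2\epsilon}$. Rescaling $\epsilon$ proves the first claim.

For the converse, $\psi_*\ge\rho$ if $t\le k$. Otherwise $\psi_*=\min\{k,L,(L^3/(pk))^{1/2}\}$. In both cases $\psi_*\ge\rho^{3/2}$, and Theorem 1(b) applies. ∎

*Proof of Theorem 3.* Run Algorithm 1 with $B=1$ and condition on the event in Lemma 10, which needs no promise on $\mathrm{OPT}$. Suppose $\delta n>0$ voters approve some $c$ and are uncovered at the end. Every step then gained at least $\delta-2\eta$. Since $\Phi\le1+2\Lambda$, we have $k\delta\le2+2\Lambda$. Thus $\alpha$-JR holds for $\alpha=1/(3+2\Lambda)$, which is $\Omega(\min\{1,\psi_*\})$ by (1).

For the converse, assume $\psi_*<1$. Apply Lemma 12 with $\kappa=1$ and $B=4k$. Since $\psi(\min\{t,4k\})\le16\psi_*$ and $k\psi_*\ge1$, we have $1+h=O(k\psi_*)$. For uniform $b$, the output contains the single member of $C_b$ with probability at most $1/4+1/n$. By Chebyshev's inequality, there are at least $n/(2(1+h))$ narrow voters with probability at least $0.9$. Whenever $\alpha\ge2(1+h)/k$, the output therefore violates $\alpha$-JR with probability greater than $1/2$. ∎

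*Proof of Proposition 6.* Run Algorithm 1 with ballot length $\lfloor t/2\rfloor$, which changes $\rho$ by a constant factor. Pair each candidate $c$ shown to voter $i$ with a distinct control question $c^\circ$, and use $\hat a_{ic}=y_{ic}-y_{ic^\circ}$. These variables are independent, with mean $(1-2p_i)a_{ic}$ and variance at most $2p$. The second-moment bound in Lemma 9 is unchanged.

Consider the random profile that retains each approval of voter $i$ independently with probability $1-2p_i\ge1/2$. Let $\mathrm{CC}',\Phi',\Delta',Y'$ be the expectations of the corresponding quantities on this profile. Since $Z$ is multilinear in the $\hat a_{ic}$, our estimator now estimates $\Delta'$.

The proof of (4) uses only averages of inequalities for individual voters, so it applies to the primed quantities. We have $\mathrm{CC}'\ge\mathrm{CC}/2$ and $Y'\le Y$. Hence $\mathrm{OPT}/2-\tau/4=O(Y/\rho)$, and rounding gives ratio $\Omega(\rho)$.

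The proof of Theorem 1(b) is unaffected, because control questions behave like candidates outside the blocks. ∎

## D Proof of Theorem 4

Write $\gamma=\gamma(p)$ and $y(A)=\sum_{c\in A}y_c$. Consider a voter with error rate $q$ who approves one uniform member of a block $A$ of size $k$. Relative to a voter with the same rate and no approvals, her reports have density
$$\mathcal L_A(y)=1+\frac{(1-2q)(y(A)-kq)}{kq(1-q)}.\tag{6}$$
Indeed, approving $c$ multiplies the likelihood by $1+(1-2q)(y_c-q)/(q(1-q))$, and we average over $c\in A$.

### Impossibility

We may assume $pk\ge2$, since otherwise $\gamma=\Omega(1)$. Take $B=\lceil pk\rceil$ disjoint blocks $C_b$ of size $k$. Let $\nu$ be the product $\mathrm{Bernoulli}(p)$ law on reports. Using (6) with $q=p$, put
$$\mathcal L^*=\max_b\mathcal L_{C_b},\qquad h=\mathbb E_\nu\mathcal L^*-1.$$

Under $\mu_b$, with probability $1/(1+h)$, a voter is $b$-narrow and has error rate $p$. Otherwise she has error rate 0, and her approval vector has law $(\mathcal L^*-\mathcal L_{C_b})\nu/h$. The reports have law $\mathcal L^*\nu/(1+h)$, which does not depend on $b$.

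For $0<\lambda\le1$, we have $\mathbb E_\nu e^{\lambda(y(C_b)-kp)}\le e^{kp\lambda^2}$. Taking $\lambda=\sqrt{\log B/(kp)}$ and applying Jensen's inequality gives
$$\mathbb E_\nu\max_b\big(y(C_b)-kp\big)\le\frac{\log B}\lambda+kp\lambda=2\sqrt{kp\log B}.$$
Thus $h\le2\sqrt{\log B/(kp)}$, and Lemma 13 bounds the ratio by $O(\gamma)$.

For an interval $[p_-,p_+]$, use this construction with $p=p_+-p_-$, and flip all reports once more with probability $p_-$. The resulting rates lie in $[p_-,p_+]$, and the report law still does not depend on $b$.

### Achievability

Let $K_0$ be a large universal constant. If $k<4K_0$, select the candidate with the most reported approvals. The expected reported share of $c$ is $\frac1n\sum_ip_i+\frac1n\sum_i(1-2p_i)a_{ic}$. For some $c$ the second term is at least $\mathrm{OPT}/(2k)$, so Hoeffding's inequality gives ratio $\Omega(1/k)=\Omega(1)$.

Otherwise, increase the bound $p$ if necessary so that $pk\ge K_0$. This changes $\gamma$ by a constant factor. Run Algorithm 2. After its first step, each voter has an error rate $q\in[p,2p]$ with $1-2q\ge1/4$.

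Break ties by giving each block a *mark*: its reported count plus an independent uniform number in $(0,1)$. A voter *endorses* a block if its mark exceeds those of all reference blocks. The expected vote share $\Psi$ of a slate is then the expected fraction of voters who endorse at least one of its blocks.

Fix a slate, and let $S$ be its union with the reference blocks. Let $W_0$ be a block disjoint from $S$. For one voter, let $E$ indicate that she endorses $W_0$, and let $N$ count her endorsements among $W_1,\dots,W_B$. Define
$$\Gamma=B\,E\,\mathbf 1[N=0]-(1-E)\,\mathbf 1[N=1]\ \in[-1,B].$$
Checking the cases $N=0$, $N=1$ and $N\ge2$ shows that
$$\frac1n\sum_i\mathbb E\Gamma_i=\sum_{b=1}^B\big(\Psi(\text{slate with }W_0\text{ replacing }W_b)-\Psi(\text{slate})\big).\tag{7}$$

**Lemma 14.** *For universal constants $c_0,c_1>0$, every voter satisfies*
$$\mathbb E\Gamma\ge c_0\gamma\,\mathbf 1[x(W_0)\ge1]-c_1\min\{1,x(S)/B\}.$$

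*Proof.* First let $x(S)=0$. If also $x(W_0)=0$, all $2B+1$ marks are independent and identically distributed, and $\mathbb E\Gamma=0$ by symmetry. Write $\mathbb E_0$ for expectation in this case.

Since $\Gamma$ increases with the mark of $W_0$, it remains to consider $x(W_0)=1$. By symmetry within $W_0$ and (6),
$$\mathbb E\Gamma=\mathbb E_0\Big[(\mathcal L_{W_0}-1)\big(BE\,\mathbf 1[N=0]+E\,\mathbf 1[N=1]-\mathbf 1[N=1]\big)\Big].$$
The third term contributes zero by independence. The second contributes a nonnegative amount, since, given the other marks, both factors increase with the mark of $W_0$.

The event $\{E=1,N=0\}$ says that $W_0$ ranks first and a reference block ranks second. It has probability $1/(2(2B+1))$ and is independent of the sorted marks. Let $\xi_1,\dots,\xi_{2B+1}$ be independent standardized $\mathrm{Bin}(k,q)$ variables. Then
$$\mathbb E\Gamma\ge\frac B{2(2B+1)}\cdot\frac{1-2q}{\sqrt{kq(1-q)}}\cdot\mathbb E\max_j\xi_j .$$

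The Berry–Esseen error here is $O((pk)^{-1/2})=O(B^{-2})$, while the normal tail at $\sqrt{\log B}$ is $B^{-1/2-o(1)}$. For large $K_0$, it follows that $\mathbb P(\xi_1\ge\sqrt{\log B})\ge1/B$. The maximum therefore reaches $\sqrt{\log B}$ with probability at least $1/2$. Its negative part has mean at most $\mathbb E|\xi_1|\le1$. Hence $\mathbb E\max_j\xi_j\ge\frac14\sqrt{\log B}$, and $\mathbb E\Gamma\ge c_0\gamma$. We may assume $c_0\gamma\le1$.

Now allow $x(S)>0$. Deleting one true approval changes the law of its block's count by at most $d_{\mathrm{TV}}(U,U+1)$, where $U$ is the sum of the other $k-1$ reports. Sums of independent Bernoulli variables are unimodal, so this distance equals $\max_j\mathbb P(U=j)$. By Berry–Esseen, it is $O(B^{-2})$.

Deleting all approvals in $S$ thus changes $\mathbb E\Gamma$ by $O((B+1)x(S)/B^2)=O(x(S)/B)$. This proves the claim for $x(S)\le B$. For $x(S)>B$, use $\Gamma\ge-1$ and take $c_1\ge2$. ∎

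Put $\eta=c_0\gamma\tau/(4B)$. There are at most $m^{Bk}$ slates. By Hoeffding's inequality and $n\ge n_0^2$, with probability at least $1/2$ every vote share is within $\eta$ of its mean. On this event, the chosen slate maximizes $\Psi$ up to $2\eta$.

Fix any slate with this property. Let $O$ be optimal, and extend $O\setminus S$ to a block $W_0$ disjoint from $S$. There is room because $m\ge k^2$. The right side of (7) is at most $2B\eta$. With $Y$ as in (3), Lemma 14 gives $\mathrm{CC}(W_0)\le\tau/2+O(Y/\gamma)$. Since $\mathrm{CC}(S)\le BY$ and $B=O(1/\gamma)$,
$$\mathrm{OPT}\le\mathrm{CC}(S)+\mathrm{CC}(W_0)\le\tau/2+O(Y/\gamma).$$
A uniform $k$-subset of $S$ covers voter $i$ with probability at least $1-e^{-x_i(S)/(2B)}$. Its expected score is therefore $\Omega(Y)=\Omega(\gamma)\,\mathrm{OPT}$. ∎

## E Proof of Theorem 5

Fix a block $R$ of size $k$, and put $\lambda=2\log(24k^2/\tau)$ and $\theta=(k\lambda)^{-1/2}$. For distinct $c,c'\notin R$, define
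$$u_i(c,c')=\mathbb E_{r,r'}\big[2\theta k(y_{ic}-y_{ir})+\theta^2k(k-1)(y_{ic}-y_{ir})(y_{ic'}-y_{ir'})\big],$$
where $(r,r')$ is a uniform ordered pair of distinct members of $R$. Note that $|u_i|\le3k$. Extend $u_i$ linearly to distributions $\pi$ on such pairs $(c,c')$.

The algorithm solves the linear program that maximizes
$$H(\pi)=\frac1n\sum_i\min\{15,u_i(\pi)\}.$$
It forms $W$ from the first coordinates of $k$ independent draws from an optimal $\pi$. It returns $W$ or $R$, each with probability $1/2$.

Put $\beta_i=1-2p_i\in[1/2,1]$. If $R$ does not cover $i$, independence gives
$$\mathbb Eu_i(c,c')=2\theta k\beta_ia_{ic}+\theta^2k(k-1)\beta_i^2a_{ic}a_{ic'}\le3k\,a_{ic}.\tag{8}$$

*A solution of large value.* Let $O$ be optimal, and extend $O\setminus R$ to a block $W_0$ disjoint from $R$. Let $\pi_0$ be uniform on its ordered pairs, and put $D_i=y_i(W_0)-y_i(R)$. Using a uniform bijection $r:W_0\to R$, we can write
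$$u_i(\pi_0)=2\theta D_i+\theta^2D_i^2-\theta^2\,\mathbb E_r\sum_{c\in W_0}(y_{ic}-y_{i,r(c)})^2.$$
Since $\theta^2k\le1$,
$$(1+\theta D_i)^2-2\le u_i(\pi_0)\le(1+\theta D_i)^2-1.\tag{9}$$

Suppose $R$ does not cover $i$, and write $x=x_i(W_0)$. By Hoeffding's inequality, $|\theta D_i-\theta\beta_ix|\le1$ except with probability $\delta=2e^{-\lambda}$. There are two cases.

- If $\theta\beta_ix\le2$, then $u_i(\pi_0)\le15$ outside this exceptional event. By (8), $\mathbb Eu_i(\pi_0)\ge\theta x$, so $\mathbb E\min\{15,u_i(\pi_0)\}\ge\theta x-3k\delta$.
- If $\theta\beta_ix>2$, then $u_i(\pi_0)\ge2$ outside this event. By (9), $\mathbb E\min\{15,u_i(\pi_0)\}\ge2-4\delta\ge\theta-3k\delta$.

Voters covered by $R$ contribute at least $-2$, again by (9). The choice of $\lambda$ gives $3k\delta\le\theta\tau/4$. Altogether,
$$\mathbb EH(\pi_0)\ge\theta\,\mathrm{OPT}-3\,\mathrm{CC}(R)-\theta\tau/4.\tag{10}$$

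*Concentration.* Put $\eta=\theta\tau/8$. For each set $A$ of at most $k$ candidates and each pair $(c,c')$, consider $1/n$ times the sum of $u_i(c,c')$ over the voters not covered by $A\cup R$. There are $m^{O(k)}$ such quantities. By Hoeffding's inequality, $O(k^3\eta^{-2}\log m)$ voters suffice to put all of them, and $H(\pi_0)$, within $\eta$ of their means with probability at least $1/2$. This number is at most $n_0^2$. Condition on that event.

*Rounding.* Let $z_i$ be the probability that $i$ truly approves the first coordinate of a draw from $\pi$. For every outcome $W$, equation (8) gives
$$H(\pi)\le15\,\mathrm{CC}(W)+15\,\mathrm{CC}(R)+\frac{3k}n\sum_{i:\,x_i(W)=0}z_i+\eta.$$
Average over $W$ and use $kz(1-z)^k\le1-(1-z)^k$. This yields
$$H(\pi)\le18\,\mathbb E\,\mathrm{CC}(W)+15\,\mathrm{CC}(R)+\eta.$$
Combining this with $H(\pi)\ge H(\pi_0)$ and (10), we obtain
$$18\big(\mathbb E\,\mathrm{CC}(W)+\mathrm{CC}(R)\big)\ge\theta\,\mathrm{OPT}/2.$$
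The ratio is therefore $\Omega(\theta)=\Omega\big(1/\sqrt{k\log(k/\tau)}\big)$. ∎
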